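# LOWER BOUNDS FOR SUMMARIES OF TRIANGULAR SYSTEMS WITH A FIXED NUMBER OF LEVELS

Claude

*Autonomous unpublished manuscript*

A summary graph records the independences that remain when some variables of a stepwise generating process are hidden, and its size does not depend on how many these are. We ask whether it can be refined so as to record the generated family of distributions, when every variable, retained or hidden, has the same number $r\ge2$ of levels. We show that it cannot, unless the refinement is, in the worst case and up to a constant factor, as long as the generating graph. With twelve retained and $m$ hidden variables there are $2^{\Theta(m^2)}$ different families, even among processes that share one summary graph. An arbitrary block of the hidden edge matrix can be read off from the family, and this remains possible under errors of a small multiple of $m^{-7}$ in total variation. For $n\ge12$ retained variables and unrestricted $m$, the shortest description with error $\varepsilon$ has a length between two powers of $1/\varepsilon$, with exponents of order $r^n/n$ and $r^n$. For binary variables, five retained nodes already give infinitely many families.

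*AMS subject classifications:* Primary 62H22; secondary 05C50, 15B51.

*Keywords and phrases:* Directed acyclic graph, Edge matrix, Hidden variable, Marginal model, Stochastic matrix, Summary graph, Triangular system.

**1. Introduction.** A triangular system is a joint density built from univariate conditional densities,

$$f_V=\prod_{i\in V}f_{i|\mathrm{par}_i},\tag{1.1}$$

where $\mathrm{par}_i$ denotes the parents of node $i$ in a directed acyclic graph, the parent graph. Suppose that one marginalises over a set $M$ of $m$ hidden nodes, conditions on a set $C$, and retains the set $N$ of the other $n$ nodes. Wermuth (2011) derives for this situation the summary graph. It has node set $N$, gives all independences implied for $f_{N|C}$, and warns of distortions due to confounding. It applies to variables of any type and takes $O(n^2)$ bits to write down, however large $m$ may be.

The generating process usually constrains $f_{N|C}$ in further ways. One may hope to capture these with more types of edge, with hyperedges or with annotations, while keeping the size of the summary free of $m$. We show that this is impossible in the common situation where all variables have a fixed number $r$ of levels. Marginalising alone causes the failure, so we take $C$ to be empty.

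There are three results.

(1) For each $r\ge2$, any binary $p\times p$ matrix can be placed in the edge matrix of a parent graph with twelve retained and $13p+6$ hidden nodes, in such a way that the generated family determines the matrix. Changing one entry moves the family by at least a constant times $p^{-7}$, but leaves the summary graph as it is. A description of the family therefore needs of order $m^2$ bits, as many as the whole parent graph.

(2) For $r\ge2$, $n\ge12$ and unrestricted $m$, a description with small error $\varepsilon$ needs at least a constant times $\varepsilon^{-c_rr^n/n}$ bits, where $c_r>0$. Tabulating the family on a grid, with no use of graphs at all, takes $O(\varepsilon^{-r^n})$ bits.

(3) For $r=2$ and $n=5$, there is a strictly increasing infinite sequence of families with a common summary graph.

Section 2 contains notation and an extremal property of random words. In Section 3, we construct the parent graphs and a set of test distributions. In Section 4, we show that a test distribution can be approximated only if certain hidden nodes have a common offspring. The three results follow in Section 5.

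The closest earlier work is by Evans (2016), who leaves the state spaces of the hidden variables unrestricted. He shows that the family is then determined by a hypergraph on $N$, the mDAG, so that there are finitely many families for each $n$. He also shows that their number grows too fast with $n$ for graphs with edges between pairs of nodes. Carey et al. (2025) extend the mDAG to selection. The MC-graphs of Koster (2002) and the ancestral graphs of Richardson and Spirtes (2002) are, like summary graphs, designed for independences. It is known that a limit on the number of hidden levels adds constraints; see Evans (2018) and Zjawin, Wolfe and Spekkens (2021). We know of no earlier lower bound that grows with $m$ for a fixed set of retained variables.

Some of our devices have precedents. Perfect association is used to force deterministic responses by Fritz (2012) and by Zjawin, Wolfe and Spekkens (2021). Sequential computations are treated as products in a finite monoid by Barrington and Thérien (1988). The advantage of many small alternating steps, used in Lemma 3, resembles that found for communication protocols by Braverman et al. (2013). Result (3) uses the fact that a product of independent two-valued elements cannot be uniform on a group of order three; see Amir et al. (2025) for general groups.

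**2. Notation and preliminary results.**

2.1. *Generated families and their summaries.* Every variable takes values in $\{0,\dots,r-1\}$. For a parent graph $G$ with node set $N\cup M$, the *generated family* $\mathcal F(G)$ is the set of margins on $N$ of all densities (1.1). Zero probabilities are allowed, so that $\mathcal F(G)$ is compact. The positive densities that satisfy exactly the independences of $G$ are dense among those of the form (1.1); see Meek (1995). Hence $\mathcal F(G)$ is also the closure of the set of their margins.

The distance between two distributions is the total variation distance, and that between two sets of distributions is the associated Hausdorff distance.

DEFINITION 1. Summary with error $\varepsilon$. *An $\varepsilon$-summary of length $\Lambda$, for a class of parent graphs with the same retained nodes, assigns a string of $\Lambda$ bits to each graph and a set of distributions to each string. The set obtained from $G$ must lie within distance $\varepsilon$ of $\mathcal F(G)$.*

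Nothing is assumed about the form of the strings or the effort needed to decode them. If the class contains $2^s$ graphs whose families are pairwise more than $2\varepsilon$ apart, then $\Lambda\ge s$.

With $C$ empty, the summary graph has an arrow from $j$ to $i$ if a directed path with all inner nodes hidden leads from $j$ to $i$. It has a dashed line for $i,j$ if such paths lead from one hidden node to both. The mDAG has the same arrows, and a hyperedge for each set of retained nodes reached by such paths from one hidden node.

2.2. *Stochastic matrices.* Rows of a stochastic matrix sum to one. A map of a finite set into itself is identified with its binary stochastic matrix, so that products are read from left to right. We write $\|Q\|$ for the largest absolute row sum of $Q$. Multiplying by a stochastic matrix, on either side, does not increase this norm. By Hadamard's inequality, $|\det Q|\le1$ for stochastic $Q$.

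LEMMA 1. Factors of a matrix near the identity. *Let $Q,Q'$ be stochastic $d\times d$ matrices with $\|QQ'-I\|\le\eta$. If $\eta\ge0$ is small enough, there is a permutation matrix $\Pi$ with*

$$\|Q-\Pi\|=O(\eta),\qquad \|Q'-\Pi^{-1}\|=O(\eta).$$

*All constants depend only on $d$.*

PROOF. We have $|\det Q|\ge|\det QQ'|\ge1-O(\eta)$. By Hadamard's inequality, each row of $Q$ has Euclidean length at least $1-O(\eta)$. The squared length of a row is at most its largest entry. Thus $Q$ is within $O(\eta)$ of a binary stochastic matrix $\Pi$. For small $\eta$ this matrix is nonsingular, hence a permutation. The second bound follows from

$$Q'-\Pi^{-1}=\Pi^{-1}\{(\Pi-Q)Q'+QQ'-I\}.\qquad\square$$

2.3. *Letters, words and records.* Fix an integer $\ell\ge2$. A *state* is a triple $\omega=(z,x_1,x_2)$, where $x_1,x_2$ are levels and $z$ is a vector of $n_Z=\lceil\log_r(\ell+2)\rceil$ levels. The set of states is $\Omega$. The $r^2$ states with a given $z$ form a *sector*. We single out two *order sectors* and $\ell$ further *code sectors*.

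The *letters* $b,a_0,\dots,a_{2^\ell-1}$ are maps of $\Omega$ that keep $z$ and replace $(x_1,x_2)$ as in the table. On any remaining sector they act as the identity.

| Letter | First order sector | Second order sector | Code sector $s$ |
|---|---|---|---|
| $a_j$ | $(x_2,x_2)$ | $(x_1,0)$ | $(0,x_2)$ if binary digit $s$ of $j$ is 0; $(x_1,0)$ if it is 1 |
| $b$ | $(x_1,0)$ | $(x_2,x_2)$ | $(x_1,x_2)$ |

The $a_j$ are called $a$-letters. A *word* is a finite sequence of letters, and it acts on $\Omega$ as their product. Its *record* consists of an order type and a code.

The *order type* is $\emptyset$ for the empty word, and $a$ or $b$ if only that kind of letter occurs. If both kinds occur, it is $ab$ when all $a$-letters come first, $ba$ when they all come last, and *mixed* otherwise. On the first order sector, words of these six types send $(x_1,x_2)$, respectively, to

$$(x_1,x_2),\quad(x_2,x_2),\quad(x_1,0),\quad(x_2,0),\quad(0,0),\quad(0,0).\tag{2.1}$$

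On the second order sector, the roles of $a$ and $b$ are exchanged.

The *code* is *none* if no $a$-letter occurs. It is $j$ if $a_j$ is the only $a$-letter that occurs, possibly repeatedly. Otherwise it is (*several*, $s$), where $s$ is the first digit on which the indices of the occurring $a$-letters do not all agree. In this last case, the word sends every $(x_1,x_2)$ to $(0,0)$ on code sector $s$. The *reduced record* is the record with $s$ omitted. There are at most $2+4(2^\ell+\ell)$ records.

For a record $w$, let $\varphi_w$ be the common action of the words with that record. Its domain is $\Omega$ if the code is *none* or $j$. If the code is (*several*, $s$), its domain consists of the order sectors and code sector $s$. We also define a map $\lambda_w$ of the set of levels. It is the constant 0 if the code is *none* or 0, and the identity otherwise. Thus $\lambda_w$ is the identity just when some $a_j$ with $j\ge1$ occurs.

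LEMMA 2. Properties of records.

*(i) Unless $w$ is the record of the empty word or of a one-letter word, $\varphi_w$ is constant on some sector.*

*(ii) Any two different letters have a product that is constant on some sector.*

*(iii) A word that acts as $\varphi_w$ on the domain of $\varphi_w$ has the same reduced record as $w$.*

PROOF. A word containing both kinds of letter is constant on an order sector, by (2.1). A word containing two different $a$-letters is constant on the code sector named in its record. This gives (i) and (ii).

The actions on the two order sectors together distinguish the six order types. On the code sectors, a word with code *none* acts as the identity, and a word with code $j$ acts by nonconstant maps that spell out the digits of $j$. Only words with code *several* are constant on a code sector. This gives (iii). $\square$

2.4. *An extremal random word.* A *random word on $k$ positions* has, at each position $t$, a fixed letter and an intensity $q_t\in[0,\infty]$. The letters are included independently, with probabilities $1-e^{-q_t}$.

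DEFINITION 2. Reference word. *Let $k\ge4$ be even and $\tau=1/k$. Let $T=(t_1,\dots,t_D)$ be distinct odd numbers in $\{3,\dots,k-1\}$, where $1\le D\le2^\ell-1$. The reference word for $T$ has $b$ at the even positions, $a_j$ at position $t_j$, and $a_0$ at the other odd positions. Its intensities are $q_1=q_k=\tau$ and $q_t=2\tau$ otherwise.*

The number of reduced records does not grow with $k$. Their probabilities nevertheless locate the positions $t_j$.

LEMMA 3. Stability of the reference word. *There is an absolute constant $\gamma_0>0$ with the following property. Suppose the reduced record of a random word on $k$ positions has a distribution within $\delta\le\gamma_0k^{-5}$ of that of the reference word for $T$. Then, for $j=1,\dots,D$, its letter at position $t_j$ is $a_j$, and this letter is included with probability at least $\tau$.*

PROOF. Let $\alpha_t$ and $\beta_t$ be the total intensities of the $a$-letters and of the letter $b$ at positions up to $t$. Put $\xi_t=\alpha_t-\beta_t$ and $\xi_0=0$. For the reference word, $\alpha_k=\beta_k=(k-1)\tau$, and the sequence $\xi_t$ is

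$$0,\ \tau,\ -\tau,\ \tau,\ \dots,\ -\tau,\ \tau,\ 0.\tag{2.2}$$

The probabilities of no $a$-letter and of no $b$ are $e^{-\alpha_k}$ and $e^{-\beta_k}$. For the given word, therefore, both $\alpha_k$ and $\beta_k$ equal $(k-1)\tau+O(\delta)$. In particular, all $\xi_t$ are bounded and $\xi_k=O(\delta)$.

The order type is $a$ or $ab$ just when some $a$-letter is included and no $b$ precedes the last one. Summing over the position of that last letter, and arguing likewise for $b$, we get

$$\Pr(a\text{ or }ab)=e^{-\alpha_k}V_a,\qquad V_a=\sum_t\big(e^{\xi_t}-e^{\xi_{t-1}}\big)_+,$$

$$\Pr(b\text{ or }ba)=e^{-\beta_k}V_b,\qquad V_b=\sum_t\big(e^{-\xi_t}-e^{-\xi_{t-1}}\big)_+.$$

Hence $V_a$ and $V_b$ are within $O(\delta)$ of their reference values. The total variation of a sequence is twice its upward variation minus its net change, so that

$$\sum_t|\sinh\xi_t-\sinh\xi_{t-1}|=V_a+V_b-(\cosh\xi_k-1).$$

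Let $\Gamma_t$ be the interval between $\xi_{t-1}$ and $\xi_t$, and let $\psi(x)=\cosh\tau-\cosh x$. It follows that

$$\sum_t\int_{\Gamma_t}\psi=(\alpha_k+\beta_k)\cosh\tau-V_a-V_b+\cosh\xi_k-1\tag{2.3}$$

is within $O(\delta)$ of its reference value, which is $(k-1)\int_{-\tau}^{\tau}\psi$ by (2.2). This remains true after moving the endpoint $\xi_k$ of $\Gamma_k$ to zero, as we now do.

Put $\Gamma_t^*=[-\tau,\tau]$ for $1<t<k$. For $t=1$ and $t=k$, let $\Gamma^*_t$ be whichever of $[0,\tau]$ and $[-\tau,0]$ lies on the same side of zero as $\Gamma_t$. Then $\sum_t\int_{\Gamma_t^*}\psi$ is the reference value. Since $\psi$ is positive exactly on $(-\tau,\tau)$,

$$\sum_t\int_{\Gamma_t\triangle\Gamma_t^*}|\psi|=\sum_t\Big(\int_{\Gamma_t^*}\psi-\int_{\Gamma_t}\psi\Big)=O(\delta).\tag{2.4}$$

We have $|\psi(x)|\ge|\tau^2-x^2|/2$. At least half of a set of Lebesgue measure $\mu$ lies at distance $\mu/8$ or more from both $\tau$ and $-\tau$. The integral of $|\psi|$ over such a set is therefore at least $\tau\mu^2/32$. By (2.4), each $\Gamma_t\triangle\Gamma_t^*$ has measure $O(\sigma)$, where

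$$\sigma=(k\delta)^{1/2}\le\gamma_0^{1/2}k^{-2}.$$

For small $\gamma_0$, the sequence $\xi_t$ is thus within $O(\sigma)$ of (2.2) or of its negative. Consequently the two kinds of letter alternate, and each $q_t$ is within $O(\sigma)$ of its reference value. As $k$ is even, only one of the two end positions carries an $a$-letter. For either sign, an inner position $t$ that carries an $a$-letter satisfies

$$\beta_t=(t-1)\tau+O(k\sigma).\tag{2.5}$$

Now fix $j\in\{1,\dots,D\}$. The probability that no letter other than $a_j$ is included, divided by that of the empty word, is the exponential of the total intensity of $a_j$. This total is therefore $2\tau+O(\delta)$. An end position alone would give about $\tau$, and two or more positions would give at least about $3\tau$. So $a_j$ stands at exactly one position $t$, which is an inner one. There $q_t\ge3\tau/2$, and hence $1-e^{-q_t}\ge\tau$.

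Given code $j$, the order type is $a$ or $ab$ with probability $e^{-\beta_t}$. Code $j$ has probability at least a constant times $\tau$. Comparison with the reference word gives

$$\beta_t=(t_j-1)\tau+O(k\delta).$$

With (2.5), this yields $|t-t_j|=O(k^2\sigma+k^2\delta)=O(\gamma_0^{1/2})$. Hence $t=t_j$ for small $\gamma_0$. $\square$

**3. Parent graphs with a common summary graph.** Let $\mathcal H=(H_1,\dots,H_h)$ be a nonempty list of nonempty subsets of $\{1,\dots,k\}$. Put

$$n_W=\lceil\log_r\{2+4(2^\ell+\ell)\}\rceil,\qquad n(\ell)=n_Z+n_W+5.$$

DEFINITION 3. The parent graph $G_{\mathcal H}$. *The $n(\ell)$ retained nodes are $X=(X_1,X_2)$, $R=(R_1,R_2)$, $S$, the $n_Z$ components of $Z$ and the $n_W$ components of $W$. The $3k+h$ hidden nodes are $U_t,A_t,B_t$ for $1\le t\le k$ and $S_i$ for $1\le i\le h$. With $(A_0,B_0)=X$ and $S_0=X_1$, the parents are as follows.*

| Node | Parents |
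|---|---|
| each $U_t$, each component of $Z$ and of $X$ | none |
| $A_t$ | $Z,\ A_{t-1},\ B_{t-1},\ U_t$ |
| $B_t$ | $Z,\ A_{t-1},\ B_{t-1}$ |
| $R_1,\ R_2$ | $Z,\ A_k,\ B_k$ |
| $S_i$ | $S_{i-1}$ and all $U_t$ with $t\in H_i$ |
| $S$ | $S_h$ |
| each component of $W$ | $U_1,\dots,U_k$ |

Thus two hidden chains, one from $X$ to $R$ and one from $X_1$ to $S$, are driven by the same independent sources $U_t$. Only the second chain depends on $\mathcal H$.

The summary graph has arrows from all components of $Z$ and $X$ to $R_1$ and $R_2$, an arrow from $X_1$ to $S$, and dashed lines for all pairs within $(R,S,W)$. It is a multivariate regression chain graph without double edges. Any $U_t$ with $t\in H_1$ reaches all of $(R,S,W)$, so this set is the only maximal hyperedge of the mDAG with more than one node. Neither the summary graph nor the mDAG depends on $k$ or on $\mathcal H$.

DEFINITION 4. The test distribution $P_T$. *Let $(Z,X)$ be uniform on $\Omega$. Independently, draw the reference word for $T$. Let $(Z,R)$ be the image of $(Z,X)$ under this word, let $W$ be its record, in a fixed coding by $n_W$ levels, and let $S=\lambda_W(X_1)$.*

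We say that $\mathcal H$ *covers* $T$ if some $H_i$ contains all of $t_1,\dots,t_D$.

LEMMA 4. Generating a test distribution. *If $\mathcal H$ covers $T$, then $P_T\in\mathcal F(G_{\mathcal H})$.*

PROOF. Let $U_t$ indicate whether the letter at position $t$ is included, and let $W$ be the resulting record. Within each sector, that letter changes at most one of the two coordinates. Let $A_t$ hold the new value of this coordinate, or of the first if neither changes. Let $B_t$ hold the other coordinate, for which $U_t$ is not needed. Which node holds which coordinate depends only on $t$ and $Z$, so $R$ can restore the original order.

Choose $H_i$ containing all $t_j$. Let $S_i$ copy $S_{i-1}$ if some $U_{t_j}=1$, and be zero otherwise. All other nodes of the second chain copy their predecessor. $\square$

**4. Recovering hidden arrows from the generated family.** The converse of Lemma 4 has to allow for arbitrary conditional distributions at all nodes. We show that any process which comes close to $P_T$ must imitate a random word, to which Lemma 3 then applies.

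PROPOSITION 1. Separation of the test distributions. *There is $\gamma>0$, depending only on $r$ and $\ell$, such that $P_T$ has distance more than $\gamma k^{-7}$ from every member of $\mathcal F(G_{\mathcal H})$ whenever $\mathcal H$ does not cover $T$.*

PROOF. Take a triangular system over $G_{\mathcal H}$ whose margin is within $\varepsilon=\gamma k^{-7}$ of $P_T$. We show that $\mathcal H$ covers $T$ if $\gamma$ is small. Constants in $O(\cdot)$ depend only on $r$ and $\ell$. Let $w_0$ be the record of the empty word. Any value of $W$ that codes no record is read as $w_0$; this does not increase the distance from $P_T$.

*Step 1: transition matrices.* For a value $u$ of $U=(U_1,\dots,U_k)$, let $K_t(u_t)$ be the transition matrix from $(Z,A_{t-1},B_{t-1})$ to $(Z,A_t,B_t)$. Let $K_{k+1}$ be that from $(Z,A_k,B_k)$ to $(Z,R)$. Define $L_i(u)$ and $L_{h+1}$ in the same way for the second chain, and put

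$$K(u)=K_1(u_1)\cdots K_k(u_k)K_{k+1},\qquad L(u)=L_1(u)\cdots L_h(u)L_{h+1}.$$

The matrix $L_i(u)$ depends only on the $u_t$ with $t\in H_i$. For a record $w$, let

$$\mathrm{err}(u,w)=\sum_{\omega}\big\{1-K(u)_{\omega,\varphi_w(\omega)}\big\}+\sum_x\big\{1-L(u)_{x,\lambda_w(x)}\big\},$$

where $\omega$ ranges over the domain of $\varphi_w$ and $x$ over the levels. Put $\mathrm{err}(u)=\min_w\mathrm{err}(u,w)$.

Under $P_T$, we have $S=\lambda_W(X_1)$, and $(Z,R)=\varphi_W(Z,X)$ whenever the right side is defined. In the given system, each of these relations fails with probability at most $\varepsilon$. The pair $(Z,X)$ is independent of $(U,W)$ and takes each value with probability at least $1/(2|\Omega|)$. Given $U$, the variable $W$ is independent of both chains. Therefore

$$E\,\mathrm{err}(U)\le E\,\mathrm{err}(U,W)=O(\varepsilon).\tag{4.1}$$

*Step 2: a baseline value of the sources.* Write $u[t,y]$ for $u$ with component $t$ replaced by $y$, and put

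$$F(u)=\sum_t\sum_y\Pr(U_t=y)\,\mathrm{err}(u[t,y]).$$

The sources are independent, so $EF(U)=kE\,\mathrm{err}(U)=O(k\varepsilon)$. The event $W=w_0$ has probability at least $e^{-2}-\varepsilon$. Averaging conditionally on this event gives a value $u^0$ with

$$\mathrm{err}(u^0,w_0)+F(u^0)\le\eta,\qquad\eta=O(k\varepsilon).\tag{4.2}$$

In particular, $\|K(u^0)-I\|\le2\eta$. Split the product $K(u^0)$ after factor $t$ and apply Lemma 1. This gives permutation matrices $\Pi_1,\dots,\Pi_k$. With $\Pi_0=I$, put

$$J_t(y)=\Pi_{t-1}K_t(y)\Pi_t^{-1}.$$

Then, for all $t$ and $y$,

$$\|J_t(y)-K(u^0[t,y])\|=O(\eta),\qquad\|\Pi_kK_{k+1}-I\|=O(\eta).\tag{4.3}$$

*Step 3: each source has at most one letter.* Fix $t$. Partition $\Omega$ into *blocks* according to the components $z$ and $x_2$ of the image under $\Pi_t$. Each block has $r$ states.

Since $U_t$ is not a parent of $B_t$, the probability that $J_t(y)$ sends a given state into a given block does not depend on $y$. By (4.2) and (4.3), $J_t(u_t^0)$ is within $O(\eta)$ of $I$. Hence, for every $y$, the matrix $J_t(y)$ keeps each state in its own block with probability $1-O(\eta)$.

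Call $y$ *good* if $\mathrm{err}(u^0[t,y])\le1/4$, and then choose a record $w=w(t,y)$ that attains this error. By (4.3), $J_t(y)$ sends each $\omega$ in the domain of $\varphi_w$ to $\varphi_w(\omega)$ with probability more than $1/2$. So $\varphi_w$ keeps each such state in its own block.

A map with this property sends at most $r$ states to the same image. It cannot be constant on a sector, which has $r^2$ states. By Lemma 2(i), $w(t,y)$ is the record of the empty word or of one letter. The property is preserved under products, so by Lemma 2(ii) at most one letter arises among all good values $y$.

*Step 4: the imitated word.* Put $g_t(y)=\varphi_{w(t,y)}$ for good $y$, and $g_t(y)=I$ otherwise. After omitting identities, $g_1(U_1),\dots,g_k(U_k)$ is a random word on $k$ positions. Let $g(U)$ be its product. For all $y$, good or not, (4.3) gives

$$\|J_t(y)-g_t(y)\|\le O(\eta)+8\,\mathrm{err}(u^0[t,y]).$$

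Now $K(u)=J_1(u_1)\cdots J_k(u_k)\Pi_kK_{k+1}$. Replacing one factor at a time and using (4.2), we obtain

$$E\|K(U)-g(U)\|=O(k\eta).$$

By this bound and (4.1), both $\|K(U)-g(U)\|<1$ and $\mathrm{err}(U,W)<1/2$ hold outside an event of probability $O(k\eta)$. When they hold, $K(U)$ gives probability more than $1/2$ to the image of $\omega$ under $g(U)$, and also to its image under $\varphi_W$. The two maps then agree on the domain of $\varphi_W$. By Lemma 2(iii), the random word has the same reduced record as $W$.

The distribution of its reduced record is thus within $O(k^2\varepsilon)=O(\gamma k^{-5})$ of that of the reference word. For small $\gamma$, Lemma 3 gives

$$\Pr\{g_{t_j}(U_{t_j})=a_j\}\ge1/k,\qquad j=1,\dots,D.$$

*Step 5: the second chain.* By the last inequality and (4.2), there is for each $j$ a good value $y_j$ with $g_{t_j}(y_j)=a_j$ such that $u^j=u^0[t_j,y_j]$ has $\mathrm{err}(u^j)\le k\eta$. For the record of $a_j$, the map $\lambda_w$ is the identity, while $\lambda_{w_0}$ is constant and hence singular. Therefore

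$$|\det L(u^j)|\ge1-O(k\eta),\qquad|\det L(u^0)|=O(\eta).\tag{4.4}$$

Suppose that $\mathcal H$ does not cover $T$. For each $i$ there is then a $j$ with $t_j\notin H_i$, and for this $j$ we have $L_i(u^0)=L_i(u^j)$. All the determinants have absolute value at most one, so that

$$|\det L(u^0)|\ge\prod_{j=1}^D|\det L(u^j)|.$$

Since $D<2^\ell$ and $k\eta=O(\gamma)$, this contradicts (4.4) for small $\gamma$. $\square$

**5. Lower bounds for summaries.** Isolated retained nodes may be added to $G_{\mathcal H}$, with independent uniform variables in $P_T$. Lemma 4 still holds. So does Proposition 1, because marginalising does not increase total variation distance.

5.1. *Twelve retained variables.* For $\ell=2$ there are at most 26 records, so that $n(2)\le2+5+5=12$ for every $r\ge2$.

PROPOSITION 2. A hidden edge matrix determined by the generated family. *For each $r\ge2$ there is $c>0$ such that the following holds for all $p\ge1$. There are parent graphs $G(\mathcal E)$, indexed by the binary $p\times p$ matrices $\mathcal E$, with twelve retained and $13p+6$ hidden nodes, all of $r$ levels. There are also distributions $P_{ij}$, not depending on $\mathcal E$, such that:*

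*(i) the graphs differ only in $p^2$ possible arrows between hidden nodes, whose edge matrix is $\mathcal E$;*

*(ii) all the graphs have the same summary graph and the same mDAG;*

*(iii) $P_{ij}\in\mathcal F(G(\mathcal E))$ if $\mathcal E_{ij}=1$, while $P_{ij}$ has distance more than $cp^{-7}$ from this family if $\mathcal E_{ij}=0$.*

*In particular, $\mathcal F(G(\mathcal E))\subseteq\mathcal F(G(\mathcal E'))$ if and only if $\mathcal E\le\mathcal E'$ entry by entry.*

PROOF. Take $\ell=2$ and $k=4p+2$. Denote the $2p$ odd numbers in $\{3,\dots,k-1\}$ by $s_1,\dots,s_p,v_1,\dots,v_p$. Let $G(\mathcal E)$ be $G_{\mathcal H}$, padded to twelve retained nodes, with

$$H_i=\{s_i\}\cup\{v_j:\mathcal E_{ij}=1\},\qquad i=1,\dots,p.$$

It has $3k+p=13p+6$ hidden nodes, and (i) and (ii) hold by Section 3. Let $P_{ij}$ be the test distribution for $T=(s_i,v_j)$. This pair is covered just when $\mathcal E_{ij}=1$, so (iii) follows from Lemma 4 and Proposition 1. The last claim follows from (iii), since adding arrows cannot shrink a family. $\square$

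COROLLARY 1. The parent graph cannot be compressed by more than a constant factor. *Fix $r\ge2$ and $n\ge12$. For $m\ge19$, the number $\nu(m)$ of families generated with $n$ retained and $m$ hidden nodes, all of $r$ levels, satisfies*

$$\Big\lfloor\frac{m-6}{13}\Big\rfloor^2\le\log_2\nu(m)\le\binom{m+n}{2}+\log_2(m+n)!.$$

*For some $c'>0$ depending only on $r$, the left side is also a lower bound for the length of every $\varepsilon$-summary of these parent graphs with $\varepsilon\le c'm^{-7}$. Both lower bounds hold within a class that has a single summary graph and a single mDAG.*

PROOF. Use Proposition 2 with $p=\lfloor(m-6)/13\rfloor$, and add isolated nodes as needed. The $2^{p^2}$ families are pairwise more than $cp^{-7}$ apart. The upper bound counts orderings of the nodes and triangular edge matrices. $\square$

5.2. *Summaries with a prescribed error.* Once a fixed error is tolerated, a summary of bounded length does exist. Let $\Lambda_{r,n}(\varepsilon)$ be the least length of an $\varepsilon$-summary for all parent graphs with $n$ retained nodes and any number of hidden nodes, all of $r$ levels.

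PROPOSITION 3. The cost of accuracy. *Let $r\ge2$ and $n\ge12$. There are $c_1,c_2>0$ and an integer $D$, depending only on $r$ and $n$, such that for all sufficiently small $\varepsilon>0$*

$$c_1\varepsilon^{-D/7}\le\Lambda_{r,n}(\varepsilon)\le c_2\varepsilon^{-(r^n-1)},\qquad D\ge\frac{r^{n-7}}{32\,n\log_2r}.$$

*The lower bound holds within a class that has a single summary graph and a single mDAG.*

PROOF. The simplex of distributions on $N$ has an $\varepsilon$-net of $O(\varepsilon^{-(r^n-1)})$ points. Record, with one bit each, which of them lie within $\varepsilon$ of $\mathcal F(G)$. These points form a set within Hausdorff distance $\varepsilon$ of $\mathcal F(G)$, which proves the upper bound.

For the lower bound, take the largest $\ell\ge2$ with $n(\ell)\le n$, and put $D=2^\ell-1$. From $2+4(2^{\ell+1}+\ell+1)\le2^{\ell+4}$ we get

$$r^n<r^{n(\ell+1)}<16r^7(\ell+3)2^\ell.$$

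Also $2^{\ell+3}\le r^{n(\ell)}\le r^n$, so that $\ell+3\le n\log_2r$. With $D\ge2^{\ell-1}$, this gives the stated bound on $D$.

Put $k=2Dp+2$ and split the odd numbers in $\{3,\dots,k-1\}$ into $D$ groups of size $p$. There are $p^D$ sets that contain exactly one number from each group. Each defines a tuple $T$, ordered by group. Let $\mathcal H$ range over the nonempty collections of these sets. Then $\mathcal H$ covers $T$ just when the set of $T$ belongs to $\mathcal H$.

By Lemma 4 and Proposition 1, we obtain $2^{p^D}-1$ families that are pairwise more than $\gamma k^{-7}$ apart. Choose the largest $p$ with $\gamma k^{-7}\ge2\varepsilon$. It is of order $\varepsilon^{-1/7}$, and $\Lambda_{r,n}(\varepsilon)\ge p^D-1$. $\square$

5.3. *Five binary variables.* A smaller construction suffices to rule out exact summaries of bounded length for binary variables.

Let $G_k$ have parentless nodes $X_1,X_2,U_1,\dots,U_k$, and put $(A_0,B_0)=X$. For $1\le t\le k$, both $A_t$ and $B_t$ have the parents $A_{t-1},B_{t-1},U_t$. A single node $W$ has the parents $U_1,\dots,U_k$. The retained nodes are $X$, $R=(A_k,B_k)$ and $W$. For every $k\ge1$, the summary graph has all arrows from $X$ to $R$ and all dashed lines within $(R,W)$. The mDAG is also the same for all $k$.

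PROPOSITION 4. An infinite chain of families. *If all variables are binary, then*

$$\mathcal F(G_1)\subsetneq\mathcal F(G_2)\subsetneq\mathcal F(G_3)\subsetneq\cdots.$$

PROOF. The inclusions hold because a step may copy its input.

Let $\rho$ be a permutation of $\{0,1\}^2$ that fixes $(0,0)$ and cycles the other three states, called *moving*. For $k\ge2$, define $P_k$ as follows. Let $X$ be uniform, and let $Y$ be an independent sum of $k$ fair binary variables. Let $R$ be the image of $X$ under $\rho^Y$, and let $W=0$ just when 3 divides $Y$. Then $P_k\in\mathcal F(G_k)$. We suppose that $P_k\in\mathcal F(G_j)$ and show that $j\ge k$.

Call a stochastic matrix *deranging* if it fixes $(0,0)$ and sends each moving state only to the other two. For $u$ of positive probability, let $K(u)=K_1(u_1)\cdots K_j(u_j)$ be the transition matrix from $X$ to $R$. Given $U$, the variable $W$ is independent of $(X,R)$. So either $K(u)=I$ and $W=0$, or $K(u)$ is deranging and $W=1$.

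Choose $u^0$ of the first kind. By Lemma 1 with $\eta=0$, the partial products $\Pi_t$ of $K(u^0)$ are permutations, and

$$J_t(y)=\Pi_{t-1}K_t(y)\Pi_t^{-1}=K(u^0[t,y]),\qquad K(u)=J_1(u_1)\cdots J_j(u_j).$$

We have $J_t(u_t^0)=I$. Call $t$ *active* if the other value of $U_t$ has positive probability and gives a deranging matrix, denoted by $Q_t$. Some $t$ is active, since $W=1$ has positive probability.

Suppose that only one $t$ is active. Then $Q_t$ is the conditional distribution of $R$ given $X$ and $W=1$. As $k\ge2$, its three moving rows are supported on the three pairs of moving states. Three rows of $\Pi_{t-1}^{-1}Q_t\Pi_t$ are then supported on the three pairs from some three-element subset of $\{0,1\}^2$. One of these pairs differs in both coordinates. This is impossible, because $A_t$ and $B_t$ are independent given their parents.

So there are at least two active positions. For any two, $s<t$, the product $Q_sQ_t$ is the identity or is deranging. In the first case, both factors are permutations. In the second,

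$$(Q_s)_{xy}(Q_t)_{yx}=0\quad\text{for all moving }x,y.$$

If a moving column $x$ of one factor had two positive entries, row $x$ of the other would vanish. Hence both factors are permutations in this case too. Every active $Q_t$ is therefore $\rho$ or $\rho^{-1}$.

It follows that $K(U)=\rho^{Y'}$, where $Y'$ is a sum of at most $j$ independent variables, each with values in $\{0,1\}$ or in $\{0,-1\}$. The variables $Y'$ and $Y$ have the same distribution modulo 3. For a primitive cube root of unity $\zeta$ and $0\le q\le1$, we have $|1-q+q\zeta^{\pm1}|\ge1/2$. Thus

$$2^{-k}=|E\zeta^{Y}|=|E\zeta^{Y'}|\ge2^{-j}.\qquad\square$$

**6. Discussion.** The summary graph keeps the implied independences and the warnings of confounding at a cost that depends only on the retained nodes. If the hidden variables may have any number of levels, the mDAG keeps the entire family at such a cost. If they are known to have the same number of levels as the retained ones, no object of such a size keeps the family, for $n\ge12$ in general and for $n\ge5$ in the binary case. In Proposition 2, each of $p^2$ arrows that are invisible in both the summary graph and the mDAG has its own observable consequence.

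These consequences do not rest on exact zero probabilities. By Section 2.1, $P_{ij}$ may be replaced by the margin of a positive density with exactly the independences of its parent graph, at the cost of halving the constant $c$. The number of cells is fixed, so $O(p^{14})$ independent observations suffice to tell such a distribution, with any prescribed error probability, from the families of all $G(\mathcal E)$ that lack the arrow. The conditional probabilities involved are, however, close to zero or one. We make no claim for processes in which they are bounded away from these values, nor for Gaussian systems.

The parent graphs need not be dense. With $\mathcal E$ restricted to permutation matrices, Proposition 2 gives $p!$ families from graphs with $O(p)$ arrows. A summary then needs of order $p\log p$ bits, which is again the order needed to list the arrows.

Corollary 1 settles the order of $\log\nu(m)$, but not its constant. In Proposition 3, the two exponents differ by a factor of order $n$ for fixed $r$. Two retained binary variables are either forced to be independent or are unconstrained, according as they lack or have a common ancestor, each node counting as its own ancestor. Five give infinitely many families. We have not decided the cases of three and four.

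REFERENCES

AMIR, G., BLACHAR, G., GHOSH, S. AND VISHNE, U. (2025). Mixability of finite groups. arXiv:2501.17806.

BARRINGTON, D.A.M. AND THÉRIEN, D. (1988). Finite monoids and the fine structure of $NC^1$. *J. Assoc. Comput. Mach.* **35**, 941–952.

BRAVERMAN, M., GARG, A., PANKRATOV, D. AND WEINSTEIN, O. (2013). From information to exact communication. In *Proc. 45th ACM Symposium on Theory of Computing*, 151–160.

CAREY, R., ANSANELLI, M.M., WOLFE, E. AND EVANS, R.J. (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.

EVANS, R.J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.* **43**, 625–648.

EVANS, R.J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* **46**, 2623–2656.

FRITZ, T. (2012). Beyond Bell's theorem: correlation scenarios. *New J. Phys.* **14**, 103001.

KOSTER, J.T.A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* **8**, 817–840.

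MEEK, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, 411–418.

RICHARDSON, T.S. AND SPIRTES, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

WERMUTH, N. (2011). Probability distributions with summary graph structure. *Bernoulli* **17**, 845–879.

ZJAWIN, B., WOLFE, E. AND SPEKKENS, R.W. (2021). Restricted hidden cardinality constraints in causal models. *Electron. Proc. Theor. Comput. Sci.* **343**, 119–131.
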